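# The Worst-Case Value of Data-Dependent Scheduling for Hidden Markov Model Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite Markov chain is tracked in mean square by reading one of $L$ finite-output sensors at each time. The best choice generally depends on past data. We determine what this dependence is worth, in the worst case over chains, by asking how many sensors per step a schedule fixed in advance needs in order to do as well. Every sensor family has a sharp threshold $K^*$, defined by a static comparison. With $K^*$ sensors per step, one randomized schedule that ignores both the data and the dynamics matches every data-dependent schedule, for every chain and at every time. With fewer, there is a chain that a data-dependent schedule tracks almost perfectly and every data-independent schedule almost completely loses. If the sensors see the state through $d\ge2$ levels and have likelihood ratios at most $\Lambda$, the largest threshold is $\Theta(\Lambda d)$ for $1<\Lambda\le e^{d/20}$, and $\Theta((\log\Lambda)^{d-1})$ for fixed $d$ and large $\Lambda$. Fixed sensor sets of these sizes are found in polynomial time. For arbitrary sensors, a fixed number $S\ge13$ of states and a long horizon $N$, the worst-case number of sensors needed to come within $1/S$ of the optimal error is $(\log N)^{\Theta(S)}$.**

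***Index Terms*—Adaptivity gap, hidden Markov models, less noisy channels, optimal design, sensor scheduling.**

## I. Introduction

When only one of several sensors can be used at a time, a tracker must decide which one to read. For linear Gaussian systems with quadratic cost, the whole schedule can be chosen before any data arrive [2]. Krishnamurthy [1] pointed out that this fails for hidden Markov models (HMMs), and developed dynamic programming algorithms for the optimal data-dependent schedule. Their computational cost limits them to small models.

This leaves two basic questions. *For which sensors can data dependence be dispensed with? When it cannot, how many extra measurements replace it?* Reading all $L$ sensors always suffices. But $L$ is enormous when the sensors are the modes of a flexible device, such as a library of waveforms or quantizers.

The main contributions are as follows. All concern mean square error and sensors with finite output alphabets.

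1) **An exact threshold** (Section III). We characterize the least number $K^*$ of sensors per step with which a data-independent schedule matches the optimal data-dependent one for every chain. Below $K^*$, the worst-case loss is as large as it can be. In particular, data dependence is useless for every chain if and only if one sensor is *less noisy* than all the others.

2) **Small universal sensor sets** (Section IV). For sensors with $d$ input levels and likelihood ratios at most $\Lambda$, a fixed set of $O(\Lambda d)$ sensors is at least as accurate as every data-dependent schedule. So is a fixed set of $O_d((\log2\Lambda)^{d-1})$ sensors. The sets do not depend on the chain or the horizon, and the size bounds do not depend on $L$.

3) **Matching lower bounds** (Section V). The first bound is tight for $1<\Lambda\le e^{d/20}$, and the second is tight for fixed $d$ as $\Lambda\to\infty$. For unrestricted sensors, fixed $S\ge13$ and horizon $N\to\infty$, the worst-case number of sensors needed to come within $1/S$ of the optimum is $(\log N)^{\Theta(S)}$.

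*Limitations:* Sensing effort is measured by the number of sensors read per step, and general usage costs are not treated. The threshold is a worst case over chains, so a particular chain may need fewer sensors. The chain in the converse of Section III has many states; Section V-B gives a lower bound with a fixed number of states.

*Existing Works:* The closest results in HMM scheduling give sufficient conditions for preferring one sensor to another, using Blackwell dominance [3] or conditions of Lehmann type [4]. The gain from adaptivity has been studied for a static state [5], [6], and for identifying the initial state of a chain that can be rewound [7]. I know of no earlier exact characterization of this gain for tracking an HMM.

Several tools are borrowed. The less noisy order is due to Körner and Marton [8], and its equivalent forms in Lemma 2.1 are known [9], [10]. Replacing channels one at a time is a standard argument for nonadaptive observations [11], [12]. The converse uses random coding with a stochastic encoder, as in [13]. The exchange argument of Section IV comes from optimal design [15], [16] and is related to spectral spanners [17]. The geometric grids resemble those used for approximate Pareto sets [18].

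## II. Signal Model and Problem Formulation

### A. Sensor Scheduling Problem

As in [1], let $X_k$ be a Markov chain on the unit vectors $e_1,\dots,e_S$. The sensors see it through a *level* $Z_k\in\{1,\dots,d\}$, which is a function of $X_k$. The choice $d=S$ gives the general model of [1]. Allowing $d<S$ lets us hold the sensors fixed while the chain varies. We assume $d\ge2$.

A *sensor* is a stochastic matrix $B(y|z)$ with finitely many outputs $y$. Sensors $B_1,\dots,B_L$ are given, and all readings are conditionally independent given the chain. A *model* for these sensors consists of a finite chain, its initial distribution and its level function.

A *battery* is a subset $\mathcal U\subseteq\{1,\dots,L\}$ whose members are read together. We compare two kinds of schedule.

* A *data-dependent schedule* reads one sensor at each time $k\ge1$, chosen using all earlier readings.
* A *data-independent $K$-schedule* reads a battery of at most $K$ sensors at each time. The sequence of batteries is chosen in advance and may depend on the model.

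Either kind may use independent randomization that is known to the filter.

Let $\pi_k$ be the conditional mean of $X_k$ given the data up to time $k$. Define

$$
\Sigma_k=\mathbb E\{(X_k-\pi_k)(X_k-\pi_k)'\},\qquad
\mathcal E_k=\operatorname{tr}\Sigma_k=\mathbb E\{1-\pi_k'\pi_k\},\qquad
J_N=\frac1N\sum_{k=1}^N\mathcal E_k .
$$

Thus $0\le J_N\le1$. The $l_1$, $l_2$ and $l_\infty$ estimation costs of [1] all equal $\mathcal E_k$ up to a constant factor [1, Lemma 3.2].

### B. Comparison of Sensors

For a strictly positive prior $\rho$ on the levels and a vector $v$ with $\mathbf 1'v=0$, let

$$
F_B(\rho;v)=\sum_y\frac{\big(\sum_z v_zB(y|z)\big)^2}{\sum_z\rho_zB(y|z)}, \tag{1}
$$

omitting impossible outputs. We say that $B$ *dominates* $\tilde B$, and write $B\succcurlyeq\tilde B$, if $F_B\ge F_{\tilde B}$ for all such $\rho,v$. Let $Y$ and $\tilde Y$ denote readings of a random level $Z$ by these two sensors.

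*Lemma 2.1:*

i) If $B\succcurlyeq\tilde B$, then for every law of $Z$ and every real function $f$,
$$\mathbb E\operatorname{Var}(f(Z)|Y)\le\mathbb E\operatorname{Var}(f(Z)|\tilde Y).$$

ii) $B\succcurlyeq\tilde B$ if and only if $B$ is less noisy than $\tilde B$. That is, $I(V;Y)\ge I(V;\tilde Y)$ for every joint law of $Z$ and a finite random variable $V$, the readings depending on $V$ only through $Z$.

*Proof:* For $\rho>0$, take $v_z=\rho_z(f(z)-\mathbb Ef(Z))$. Then $F_B(\rho;v)=\operatorname{Var}\mathbb E\{f(Z)|Y\}$, which gives i). Other priors follow by continuity.

Let $\Phi(\rho)=H(Y)-H(\tilde Y)$, in nats. The inequalities in ii) are exactly Jensen's inequalities for $\Phi$, so they say that $\Phi$ is concave. The second derivative of $\Phi$ in direction $v$ is $F_{\tilde B}(\rho;v)-F_B(\rho;v)$. □

A battery is itself a sensor $B_{\mathcal U}$. So is a battery drawn from a distribution $w$, if the output includes the identity of the battery. Call this sensor $B_w$. Both (1) and mutual information are linear in $w$. Define

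$$
K^*=\min\Big\{K\ge1:\ \text{some } w \text{ on batteries of size at most }K\text{ has } B_w\succcurlyeq B_u\text{ for all }u\Big\}. \tag{2}
$$

Clearly $K^*\le L$. The definition involves no chain, horizon or schedule.

## III. A Sharp Threshold for Data-Independent Scheduling

### A. Scheduling at the Threshold

*Theorem 3.1:* Suppose $B_w\succcurlyeq B_u$ for all $u$, and let $\nu$ draw a battery independently from $w$ at each time. For every model, every data-dependent schedule $\mu$ and every $k$,
$$\Sigma_k(\nu)\preceq\Sigma_k(\mu)$$
in the positive semidefinite order. In particular, some data-independent $K^*$-schedule has this property.

*Proof:* Fix $k$ and a linear function $\xi$ of $X_k$. Let $\mu^j$ follow $\mu$ up to time $j$ and use $B_w$ afterwards, so that $\mu^0=\nu$ and $\mu^k$ agrees with $\mu$ up to time $k$. It suffices to show that $\mu^{j-1}$ estimates $\xi$ at least as well as $\mu^j$, for $1\le j\le k$.

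Let $C$ consist of the randomization of $\mu$ and all readings up to time $k$ except the one at time $j$. Neither schedule reacts to the reading at time $j$. Hence the joint law of $C$ and the chain is the same under both. The sensor $u$ that $\mu^j$ uses at time $j$ is a function of $C$. Given $C$ and the chain, the reading $Y$ at time $j$ has law $B_u(\cdot|Z_j)$ under $\mu^j$, and $B_w(\cdot|Z_j)$ under $\mu^{j-1}$.

Put $f_C(z)=\mathbb E\{\xi|C,Z_j=z\}$. Under either schedule,
$$
\mathbb E\operatorname{Var}(\xi|C,Y)=\mathbb E\operatorname{Var}(\xi|C,Z_j)+\mathbb E\operatorname{Var}(f_C(Z_j)|C,Y).
$$
The first term is the same for both. The second is no larger under $\mu^{j-1}$, by Lemma 2.1 i) applied to the conditional law of $Z_j$ given $C$. □

*Remark:* The schedule $\nu$ need not be able to simulate the readings of $\mu$, even approximately. The proof uses the quadratic cost in place of simulation. It does not use the Markov property, and it applies equally to prediction and smoothing.

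### B. Failure Below the Threshold

*Theorem 3.2:* Let $1\le K<K^*$ and $\eta>0$. There are a model with an irreducible chain and known initial state, a data-dependent schedule $\mu$, and an integer $T$ such that
$$J_N(\mu)\le\eta,\qquad J_N(\nu)\ge1-\eta$$
for every data-independent $K$-schedule $\nu$ and every multiple $N$ of $T$.

*Proof:* Assume $\eta<1$ and put $\delta=\eta/5$. Let $\mathfrak B$ be the set of batteries of size at most $K$.

*Step 1) Tests that defeat all batteries at once.* A *test* $s$ consists of a sensor index $u_s$ and a joint law of $(V,Z)$, with $V$ finite. Write $I_s(B)$ for $I(V;Y)$ when $Z$ is read by $B$, and consider the vectors
$$\Delta_s=\big(I_s(B_{u_s})-I_s(B_{\mathcal U})\big)_{\mathcal U\in\mathfrak B}.$$

If their convex hull missed the open positive orthant, a separating hyperplane would give a probability vector $w$ with $w'\Delta_s\le0$ for every test. By Lemma 2.1 ii), $B_w$ would dominate every $B_u$, contrary to $K<K^*$. Hence there are a distribution $\theta$ on finitely many tests and numbers $r,\gamma>0$ with

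$$
\sum_s\theta_sI_s(B_{u_s})\ge r+2\gamma,\qquad
\max_{\mathcal U\in\mathfrak B}\sum_s\theta_sI_s(B_{\mathcal U})\le r-2\gamma. \tag{3}
$$

*Step 2) A code that no sequence of batteries can read.* Define the following channels. An input letter is a tuple $(V_s)_s$. The channel draws $s$ from $\theta$, draws $Z$ from the conditional law of test $s$ given $V=V_s$, and outputs $s$ together with a reading of $Z$. Channel $0$ takes this reading with $B_{u_s}$, and channel $\mathcal U$ takes it with $B_{\mathcal U}$.

Let $P$ be the input law under which the $V_s$ are independent and have the marginals of their tests. The mutual informations of the channels under $P$ are the sums in (3).

Draw $M=\lceil e^{nr}\rceil$ independent codewords $c_1,\dots,c_M$ from $P^n$. At rates below the mutual information, the expected decoding error of such a random code tends to zero [14, Sec. 7.7]. So, with probability tending to one as $n\to\infty$, the code has average error at most $\delta$ on channel $0$.

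Now fix a sequence of $n$ batteries. Let $W$ be the resulting product channel and $Q$ its output law under $P^n$. Put
$$\varphi(c)=W\big(\{y:W(y|c)>e^{n(r-\gamma)}Q(y)\}\,\big|\,c\big).$$
A decoder with disjoint decision regions $D_i$ is correct with probability

$$
\frac1M\sum_iW(D_i|c_i)\le\frac1M\sum_i\varphi(c_i)+e^{-n\gamma}. \tag{4}
$$

For a random codeword and its output, $\log(W/Q)$ is a sum of $n$ independent terms. Their means are at most $r-2\gamma$ and their variances are uniformly bounded. Chebyshev's inequality gives $\mathbb E\varphi(c_1)=O(1/n)$, uniformly over battery sequences.

By Hoeffding's inequality, the average of the $\varphi(c_i)$ exceeds its mean by $\delta/2$ with probability at most $e^{-M\delta^2/2}$. There are only $|\mathfrak B|^n$ battery sequences, and $M$ is exponential in $n$. Thus, for large $n$, one code has error at most $\delta$ on channel $0$ and success probability at most $\delta$ for every battery sequence. Fix this code.

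*Step 3) The chain.* By (3), some sensor $u^\circ$ has different output laws at two levels. The chain runs in cycles of length $T$. On leaving a reset state, it draws a uniform message $i\in\{1,\dots,M\}$ and independent tests $s_1,\dots,s_n$ from $\theta$. It then passes through three phases and returns to the reset state.

* *Announcement:* Using those two levels, it spells out a binary description of $s_1,\dots,s_n$. Each bit is repeated often enough that sensor $u^\circ$ recovers the whole description with probability at least $1-\delta$.
* *Transmission:* For $n$ steps, it generates levels from $c_i$ and $s_1,\dots,s_n$ as in Step 2.
* *Holding:* It stays at level $1$ for at least a fraction $1-\delta$ of the cycle.

Outside the reset state, the state records the position in the cycle, the message, the tests and the current level. Keep only reachable states and start in the reset state. This is a finite irreducible chain.

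The schedule $\mu$ reads the announcement with $u^\circ$ and then uses the announced sensors $u_{s_1},\dots,u_{s_n}$. It recovers the tests and the message with probability at least $1-2\delta$, and then knows the state throughout the holding phase. A wrong guess has squared error $2$, so $\mathcal E_k\le4\delta$ in that phase. Hence $J_N(\mu)\le5\delta$.

For $\nu$, condition on its battery sequence and reveal the tests to its filter. Readings outside the current transmission phase then add no information about the message. By Step 2, the message can be guessed with probability at most $\delta$. Since $\pi_k'\pi_k\le\max_j\pi_k(j)$, we have $\mathcal E_k\ge1-\delta$ in the holding phase. Hence $J_N(\nu)\ge1-2\delta$. □

*Corollary 3.3:* With one sensor per step, an optimal schedule can be chosen independently of the data for every model and horizon if and only if one sensor is less noisy than all the others. In that case, always using this sensor is optimal.

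*Proof:* By Theorems 3.1 and 3.2, the first property is equivalent to $K^*=1$. A dominating sensor gives $K^*=1$. Conversely, suppose a mixture $w$ of single sensors satisfies $\sum_jw_jF_{B_j}\ge F_{B_u}$ for all $u$. Averaging over $u$ with weights $w_u$ shows that equality holds whenever $w_u>0$. Any such sensor dominates all the others. □

## IV. Off-Line Construction of Universal Batteries

Call a battery *universal* if it dominates every $B_u$. By Theorem 3.1, reading it at every step is at least as accurate as any data-dependent schedule, in every model.

Say that the sensors have *likelihood ratios at most $\Lambda$* if $B_u(y|z)\le\Lambda B_u(y|\tilde z)$ for all $u,y,z,\tilde z$. We show that such sensors always have a small universal battery.

### A. An Additive Measure of Information

The form (1) saturates as sensors are added. We therefore use a signal-to-noise form, analogous to the information matrix of a Kalman measurement update. For positive weights $\rho$ and $\mathbf 1'v=0$, let

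$$
\Gamma_B(\rho;v)=\sup_f\Big\{2\sum_zv_z\mathbb E_zf-\sum_z\rho_z\operatorname{Var}_zf\Big\}. \tag{5}
$$

Here $f$ ranges over real functions of the output, and $\mathbb E_z$, $\operatorname{Var}_z$ refer to $B(\cdot|z)$. For bounded likelihood ratios, (5) is a finite positive semidefinite quadratic form in $v$. Multiplying the variance term by $c>0$ divides (5) by $c$.

*Lemma 4.1:* Fix a prior $\rho>0$. If $\sum_{j\in\mathcal U}\Gamma_{B_j}(\rho;\cdot)\ge\Gamma_{B_u}(\rho;\cdot)$, then $F_{B_{\mathcal U}}(\rho;\cdot)\ge F_{B_u}(\rho;\cdot)$.

*Proof:* Restrict (5) to functions $f=\sum_{j\in\mathcal U}f_j(y_j)$. Conditional variances add, so $\Gamma_{B_{\mathcal U}}\ge\sum_{j\in\mathcal U}\Gamma_{B_j}$. The lemma then follows from the identity

$$
F_B(\rho;v)=\min_{\mathbf 1'\zeta=0}\Big\{\Gamma_B(\rho;v-\zeta)+\sum_z\frac{\zeta_z^2}{\rho_z}\Big\}. \tag{6}
$$

To prove (6), consider
$$
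\Psi(f,\zeta)=2\sum_z(v_z-\zeta_z)\mathbb E_zf-\sum_z\rho_z\operatorname{Var}_zf+\sum_z\frac{\zeta_z^2}{\rho_z}.
$$
Its minimum over $\zeta$ is attained at $\zeta_z=\rho_z(\mathbb E_zf-\mathbb Ef(Y))$ and equals $2\sum_zv_z\mathbb E_zf-\operatorname{Var}f(Y)$. The maximum of this over $f$ is attained and equals $F_B(\rho;v)$. The resulting pair is a stationary point of $\Psi$. As $\Psi$ is concave in $f$ and convex in $\zeta$, the pair is a saddle point. Optimizing in the opposite order gives (6). □

*Lemma 4.2:* Let $G_1,\dots,G_L$ be positive semidefinite forms on a space of dimension $d-1$, and let $c\ge1$. There is a set $\mathcal U$ of at most $\ell=\lceil(c+1)(d-1)\rceil$ indices such that $\sum_{j\in\mathcal U}G_j\succeq cG_u$ for every $u\notin\mathcal U$.

*Proof:* Assume $L>\ell$ and that some form is nonzero, since otherwise the claim is trivial. Factor out the common kernel of the forms. Some set of $\ell$ forms then has a nonsingular sum. Choose $\mathcal U$ of size $\ell$ to maximize the determinant of $G=\sum_{j\in\mathcal U}G_j$.

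For $u\notin\mathcal U$, put $t=\operatorname{tr}(G^{-1}G_u)$. The numbers $\operatorname{tr}((G+G_u)^{-1}G_j)$, $j\in\mathcal U$, sum to at most $d-1$. For the index $j$ giving the smallest of them,

$$
\det(G+G_u-G_j)\ge\Big(1-\frac{d-1}{\ell}\Big)\det(G+G_u)\ge\Big(1-\frac{d-1}{\ell}\Big)(1+t)\det G. \tag{7}
$$

Maximality forces $t\le1/c$, which implies $cG_u\preceq G$. □

### B. Sensors With Bounded Likelihood Ratios

*Theorem 4.3:* Sensors with $d$ levels and likelihood ratios at most $\Lambda$ have a universal battery of size at most

$$
\min\Big\{\lceil(\Lambda+1)(d-1)\rceil,\ \ 4d^2\big(\log_2(4d\Lambda)\big)^{d-1}\Big\}. \tag{8}
$$

For rational data, a universal battery of at most twice this size can be found in polynomial time.

*Proof:* A battery dominates each of its members and sub-batteries, by data processing. So only sensors outside the chosen sets need checking.

For the first bound, put $\underline B_u(y)=\min_zB_u(y|z)$ and

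$$
G_u(v)=\sum_y\frac{\big(\sum_zv_zB_u(y|z)\big)^2}{\underline B_u(y)}. \tag{9}
$$

Each $\operatorname{Var}_zf$ lies between $\min_a\sum_y\underline B_u(y)(f(y)-a)^2$ and $\Lambda$ times this quantity. Hence $G_u/\Lambda\le\Gamma_{B_u}(\rho;\cdot)\le G_u$ for every prior $\rho>0$. Apply Lemma 4.2 with $c=\Lambda$, and then Lemma 4.1.

For the second bound, let $m=\lceil\log_2(d\Lambda)\rceil$. Consider the vectors $\omega$ with entries in $\{1,\tfrac12,\dots,2^{-m}\}$ and at least one entry equal to $1$. There are at most $d(m+1)^{d-1}$ of them. For each, apply Lemma 4.2 with $c=3$ to the forms $\Gamma_{B_u}(\omega;\cdot)$. This gives a set $\mathcal U_\omega$ of at most $4(d-1)$ sensors. Let $\mathcal U$ be the union of these sets.

Given a prior $\rho>0$, put $\bar\rho=\rho/\max_z\rho_z$ and round its entries up to a grid vector $\omega$. Then $\bar\rho_z\le\omega_z\le2\bar\rho_z+2^{-m}$. For any one sensor, the variances at different levels differ by at most a factor $\Lambda$. Since some entry of $\bar\rho$ is $1$ and $2^{-m}d\Lambda\le1$,
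$$
\sum_z\bar\rho_z\operatorname{Var}_zf\le\sum_z\omega_z\operatorname{Var}_zf\le3\sum_z\bar\rho_z\operatorname{Var}_zf .
$$
Consequently, for $u\notin\mathcal U$,
$$
\sum_{j\in\mathcal U}\Gamma_{B_j}(\bar\rho;\cdot)\ge\sum_{j\in\mathcal U_\omega}\Gamma_{B_j}(\omega;\cdot)\ge3\Gamma_{B_u}(\omega;\cdot)\ge\Gamma_{B_u}(\bar\rho;\cdot).
$$
Rescaling from $\bar\rho$ to $\rho$ and applying Lemma 4.1 shows that $\mathcal U$ is universal.

For the algorithm, take all sensors if $L$ is at most twice (8). Otherwise use the construction giving the smaller bound, in which both $c$ and the number of applications of Lemma 4.2 are at most $L$. In each application, start from $2\ell$ forms with a nonsingular sum, and make the exchange in (7) whenever $t>1/c$. Each exchange multiplies the determinant by at least
$$\Big(1-\frac1{2(c+1)}\Big)\Big(1+\frac1c\Big)=1+\frac1{2c}.$$
All the determinants are positive rationals of polynomial bit length, so polynomially many exchanges suffice. □

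For the first bound in (8), the procedure is as follows.

**HMM Scheduling Algorithm Without Dynamic Programming**

*Off-Line Design:* Compute the forms (9) and factor out their common kernel. Choose $2\lceil(\Lambda+1)(d-1)\rceil$ sensors with nonsingular sum $G$, or all sensors if there are fewer. While some unchosen $u$ has $\operatorname{tr}(G^{-1}G_u)>1/\Lambda$, exchange it for the chosen $j$ that minimizes $\operatorname{tr}((G+G_u)^{-1}G_j)$.

*Real-Time Scheduling:* Read the chosen sensors at every step and run the HMM filter.

### C. Arbitrary Sensors

*Corollary 4.4:* For arbitrary sensors with $d$ levels, $N\ge1$ and $0<\epsilon<1$, there is a battery of at most
$$4d^2\big(\log_2(8d^2N/\epsilon)\big)^{d-1}$$
sensors with the following property. Reading it at every step gives $\mathcal E_k\le\mathcal E_k(\mu)+\epsilon$ for every model, every data-dependent $\mu$ and every $k\le N$.

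*Proof:* Let $\delta=\epsilon/(2N)$ and degrade each sensor to
$$\tilde B_u(y|z)=(1-\delta)B_u(y|z)+\frac\delta d\sum_{\tilde z}B_u(y|\tilde z).$$
The degraded sensors have likelihood ratios at most $d/\delta$. Take the universal battery given for them by Theorem 4.3.

Run $\mu$ and its estimator on the degraded sensors, defining both arbitrarily on previously impossible histories. This run can be coupled to the original so that the two differ by time $N$ with probability at most $N\delta$. Its error therefore increases by at most $2N\delta=\epsilon$. By Theorem 3.1, the degraded battery does at least as well. The original battery can simulate the degraded one. □

## V. Lower Bounds

We use a lattice of widely separated scales. For integers $n\ge2$ and $m\ge1$, put $\beta=2\cdot4^n$, $R=\beta^m$, and
$$
\mathcal A=\Big\{a\in\mathbb Z^n:\ \sum_xa_x=0,\ \max_x|a_x|\le m\Big\},\qquad \sigma(a)=\sum_{x=1}^n\beta^{a_x}.
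$$

*Lemma 5.1:* We have $(m/n)^{n-1}\le|\mathcal A|\le R$. For all $\tilde a\in\mathcal A$,

$$
1\le\sigma(\tilde a)\le nR,\qquad \sum_{a\in\mathcal A}\frac1{\sigma(a-\tilde a)}\le2. \tag{10}
$$

*Proof:* The first $n-1$ coordinates may be chosen freely in $\{0,\dots,\lfloor m/n\rfloor\}$, and $|\mathcal A|\le(2m+1)^n\le R$. The bounds on $\sigma(\tilde a)$ are immediate. At most $\binom{nj+n-1}{n-1}\le4^{nj}$ integer vectors have sum zero and largest entry $j\ge0$, and each has $\sigma\ge\beta^j$. The sum in (10) is thus at most $\sum_j2^{-j}$. □

### A. The Largest Threshold

Let $\kappa(d,\Lambda)$ be the largest $K^*$ over all finite sensor families with $d$ levels and likelihood ratios at most $\Lambda$. It is bounded above by (8).

*Theorem 5.2:* Let $\Lambda>1$, $h=\lfloor d/2\rfloor$ and $m=\lfloor(\log_2\Lambda-1)/(8d+4)\rfloor$. Then
$$
\kappa(d,\Lambda)\ge\tfrac19\min\{\Lambda h,\ e^{h/8}\},
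\qquad\text{and, if } m\ge1,\qquad
\kappa(d,\Lambda)\ge\frac1{8d}\Big(\frac md\Big)^{d-1}.
$$
Hence $\kappa(d,\Lambda)=\Theta(\Lambda d)$ for $1<\Lambda\le e^{d/20}$, with absolute constants. For fixed $d$ and $\Lambda\to\infty$, $\kappa(d,\Lambda)=\Theta((\log\Lambda)^{d-1})$.

*Proof:* We use binary detectors. Detector $a$ clicks with probability $p\lambda^a_z$ at level $z$, where $\lambda^a>0$ is fixed and $p$ is small. For fixed $\rho>0$ and $v$,
$$
F_{B_{\mathcal U}}(\rho;v)=p\sum_{a\in\mathcal U}\phi_a(\rho,v)+O(p^2),\qquad
\phi_a(\rho,v)=\frac{(v'\lambda^a)^2}{\rho'\lambda^a}.
$$
Indeed, single clicks give the main term. Multiple clicks contribute $O(p^2)$, and so does the outcome with no click, because $\mathbf 1'v=0$. The likelihood ratios of a missing click tend to $1$ as $p\to0$.

Attach to each $a$ a pair $(\rho^a,v^a)$ with $\phi_a(\rho^a,v^a)>0$, and put
$$\chi(a,\tilde a)=\phi_{\tilde a}(\rho^a,v^a)/\phi_a(\rho^a,v^a).$$
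Suppose that, for every $\tilde a$, the average of $\chi(a,\tilde a)$ over $a$ is at most $1/K_0$. Let $n_{\tilde a}$ be the probability that a random battery attaining (2) contains $\tilde a$. Then $\sum n_{\tilde a}\le K^*$, and domination gives
$$\sum_{\tilde a}n_{\tilde a}\chi(a,\tilde a)\ge1-O(p)\quad\text{for every }a.$$
Averaging over $a$ yields $K^*\ge K_0(1-O(p))$. Since $K^*$ is an integer, $K^*\ge K_0$ for small $p$. It remains to give two families.

*First family.* Duplicating a level does not reduce $K^*$, so assume $d=2h$ and label the levels $(i,\pm1)$, $1\le i\le h$. For $a\in\{\pm1\}^h$, let $\lambda^a$ equal $\Lambda$ at $(i,a_i)$ and $1$ at $(i,-a_i)$. Let $v^a$ equal $1$ and $-1$ at these levels, respectively, and take $\rho^a_z$ proportional to $1/\lambda^a_z$. With $t=a'\tilde a/h$,
$$
\chi(a,\tilde a)=\frac{t^2}{\frac{1+t}2+\frac{1-t}2\cdot\frac{\Lambda^2+1}{2\Lambda}}.
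$$
The denominator is always at least $1$, and it is at least $\Lambda/8$ when $t\le1/2$. For uniform $a$, we have $\mathbb Et^2=1/h$ and $\mathbb P(t>1/2)\le e^{-h/8}$. The average of $\chi$ is therefore at most $8/(\Lambda h)+e^{-h/8}$. This gives the first bound.

*Second family.* Use the lattice with $n=d$. Put $\tau_d=1$ and $\tau_z=1/(2R^2)$ for $z<d$. For $a\in\mathcal A$, let
$$
\lambda^a_z=\tau_z\beta^{2a_d-a_z},\qquad \rho^a_z=\frac{\beta^{a_z}}{\tau_zC_a},\qquad v^a=(-1,0,\dots,0,1)',
$$
where $C_a$ normalizes $\rho^a$. For $z<d$, the ratio $\lambda_z^a/\lambda_d^a$ lies between $1/(2R^4)$ and $1/2$. So the likelihood ratios are at most $2R^4\le\Lambda$, and
$$
\frac{C_a}{4\sigma(a-\tilde a)}\le\phi_{\tilde a}(\rho^a,v^a)\le\frac{C_a}{\sigma(a-\tilde a)}.
$$
Since $\sigma(0)=d$, we get $\chi(a,\tilde a)\le4d/\sigma(a-\tilde a)$. By (10), its average is at most $8d/|\mathcal A|$. This gives the second bound. □

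### B. Chains With a Fixed Number of States

Corollary 4.4 with $d=S$ shows that $O_S((\log N)^{S-1})$ sensors bring the cost within $1/S$ of the optimum. An exponent linear in $S$ is necessary.

*Theorem 5.3:* For each $S\ge13$ there is $c_S>0$ with the following property. For all large $N$, there are an $S$-state HMM, a finite sensor family and a data-dependent schedule $\mu$ such that
$$J_N(\nu)>J_N(\mu)+1/S$$
for every data-independent $K$-schedule $\nu$ with $1\le K\le c_S(\log N)^{\lfloor(S-9)/4\rfloor}$.

*Proof:* Use the lattice with $n=\lfloor(S-5)/4\rfloor$ and $m=\lfloor\frac1{18}\log_\beta N\rfloor$. Put $q=R^{-2}$ and $p=R^{-5}$, and define $\delta$ and $g$ by
$$g=\frac{\delta qp}{(n+1)R}=\frac{1000n}{N|\mathcal A|}.$$
For large $N$ we have $\delta\le R^{-9}$. By Lemma 5.1, it suffices to treat $K\le|\mathcal A|/(250000n)$.

*Step 1) The model.* The target has a constant attribute $b$, uniform on $\{0,1\}$. Time is divided into rounds of two steps. At the first step, a location $x$ is drawn uniformly from $\{0,\dots,n\}$. At the second step it is kept, except that when $b=1$ it is replaced by $\star$ with probability $\delta$. Recording $b$, the step and the location takes $4n+5\le S$ states. Any remaining states are unreachable.

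There are two kinds of sensor, and each is silent unless stated otherwise.

* The *cue sensor* acts at the first step. If $x\ge1$, it outputs $a\in\mathcal A$ with probability $q\beta^{a_x}/\sigma(a)^2$. These probabilities total at most $1/R$.
* *Detector* $a\in\mathcal A$ acts at the second step. It clicks with probability $p$ at locations $0$ and $\star$, and with probability $p\delta R\beta^{-a_x}\le p$ at locations $x\ge1$.

For the readings of one round, let $Q$ be their law when the location is kept and $Q_\star$ their law when it is replaced. The laws given $b=0$ and $b=1$ are $Q$ and $P=(1-\delta)Q+\delta Q_\star$. Write
$$H^2=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2,\qquad U_a=\frac{qp}{(n+1)\sigma(a)}.$$

*Step 2) The data-dependent schedule.* Let $\mu$ read the cue and, on receiving $a$, use detector $a$. The outcome "cue $a$, then a click" has $Q_\star=U_a$ and
$$Q=U_a\,\delta Rn/\sigma(a)\in[\delta U_a,\ U_a/2].$$
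Thus $Q+\delta U_a/2\le P\le2Q$, and this outcome contributes at least $(\delta U_a)^2/(24Q)=g/(24n)$ to $H^2$. Summing over $a$ gives $NH^2\ge1000/24$.

After $j$ rounds, twice the minimum probability of misidentifying $b$ is at most $(1-H^2/2)^j$. Averaged over the times $k\le N$, with $j=\lfloor(k-1)/2\rfloor$, this is at most $4/(NH^2)<0.1$.

*Step 3) A data-independent schedule.* Condition on its battery sequence. Each term of $H^2$ is at most $(P-Q)^2/Q$ and at most $|P-Q|$. Split the outcomes of a round into three groups.

* *No click, or no cue.* Without a click, $Q_\star\le Q$. Without a cue, location $0$ gives $Q\ge Q_\star/(n+1)$. These outcomes contribute at most $n^2\delta^2$.
* *At least two clicks.* These contribute at most $2\delta K^2p^2$.
* *Cue $a$ and a single click, from detector $\tilde a$.* Both $Q$ and $Q_\star$ are at most $U_a$, and $Q\ge\frac12U_a\delta R\,\sigma(a-\tilde a)/\sigma(a)$. The contribution is at most $2g/\sigma(a-\tilde a)$. By (10), these outcomes contribute at most $4Kg$ in total.

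Since $K\le R$ and $\delta\le R^{-9}$, the first two groups contribute at most $Kg$ for large $N$. So $H^2\le5Kg$.

Squared Hellinger distance is subadditive over independent rounds, and total variation distance is at most Hellinger distance. The laws of the data from completed rounds under $b=0$ and $b=1$ are therefore within total variation distance $\sqrt{5KgN/2}\le0.1$.

*Step 4) The errors.* At time $k$, let $t_k$ be the posterior probability of $b=1$ given the earlier rounds, and put $s_k=t_k^2+(1-t_k)^2$. The state estimation error using only those rounds is within $\delta$ of $1-\mathbb Es_k/(n+1)$. Also,
$$1-2\min(t_k,1-t_k)\le s_k\le\max(t_k,1-t_k).$$
By Step 2, the time average of $\mathbb Es_k$ under $\mu$ is at least $0.9$. By Step 3, $\mathbb Es_k\le0.55$ under $\nu$.

All readings in the current round are silent with probability at least $1-2/R$, so they reduce the error by at most $4/R$. Hence
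$$J_N(\nu)-J_N(\mu)\ge\frac{0.35}{n+1}-2\delta-\frac4R,$$
which exceeds $1/S$ for large $N$. □

## VI. Example: Monitoring a Protected Zone

Suppose two sensors report whether an aircraft is inside a zone, so that $d=2$. The aircraft's motion may have any number of states. An imaging sensor gives the correct answer with probability $1-e$ and no answer otherwise, where $0\le e<1$. A radar always answers but is wrong with probability $p\in(0,1/2)$.

For the prior $(t,1-t)$ and $v=(1,-1)'$, the forms (1) are
$$
F_{\rm image}=\frac{1-e}{t(1-t)},\qquad F_{\rm radar}=\frac{(1-2p)^2}{\bar t(1-\bar t)},\qquad \bar t=t(1-p)+(1-t)p .
$$
The radar never dominates, because $F_{\rm image}$ is unbounded. Since $\bar t(1-\bar t)\ge t(1-t)$, with equality at $t=1/2$, the imaging sensor dominates exactly when $e\le4p(1-p)$. Blackwell dominance requires $e\le2p$. Both channel comparisons are known [19].

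Take $p=0.1$. For $e\le0.36$, always using the imaging sensor is optimal for every motion model and horizon, whereas Blackwell dominance establishes this only for $e\le0.2$. For every $e\in(0.36,1)$, Theorem 3.2 gives a motion model in which data-dependent switching has average error at most $0.01$, while every single-sensor schedule chosen in advance has average error at least $0.99$.

## VII. Conclusions and Future Work

In the worst case over chains, the value of data-dependent HMM scheduling is given exactly by the static quantity (2). For bounded likelihood ratios, it is bounded independently of the number of sensors and the horizon, and an exchange algorithm attains the optimal worst-case order in both regimes of Theorem 5.2.

Two questions remain open. The exponent of $\log N$ for $S$-state chains lies between $\lfloor(S-9)/4\rfloor$ and $S-1$, and its exact value is unknown. It would also be useful to approximate $K^*$ efficiently for an individual sensor family, since Theorem 4.3 guarantees only the worst-case size.
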